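# Continuous Safe Control of Constrained Differential Inclusions Can Require Infinite-Dimensional Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no continuous state-feedback law keeps a system safe, it is natural to add controller states. We show that, for differential inclusions, finitely many may not be enough, even though the whole state is measured and a continuous law using the past is safe. We consider an integrator whose safety depends on an uncontrolled environment.

First, suppose that the inputs are unbounded and that the environment consists of a point moving in a compact connected polyhedron $P$ and a scalar signal. We prove that every specification enforceable by a well-posed continuous history-dependent law is enforceable by a finite-order continuous controller if and only if $P$ is aspherical.

Second, for one fixed inclusion in $\mathbb R^{10}$ with bounded inputs, we associate a semialgebraic unsafe set with each Turing machine. A safe continuous history-dependent law always exists, and the least order of a safe continuous controller is within five of the number of tape cells that the machine visits. Hence this order can be arbitrarily large or infinite, its finite values have no computable bound, and its finiteness is undecidable.

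## I. Introduction

Control barrier functions (CBFs) reduce the design of a safe feedback law to a pointwise choice of inputs. Ghanbarpour, Isaly, Sanfelice, and Dixon [1] give conditions under which this choice can be made continuously, and optimally, for constrained differential inclusions

$$\dot x\in F(x,u),\qquad (x,u)\in C_x\times C_u. \tag{1}$$

A continuous safe state-feedback law need not exist, and topological obstructions are given in [2], [3]. In stabilization, such obstructions can often be removed by a clock or an additional integrator [4]–[6]. This suggests using controllers of the form

$$\dot z=a(x,z),\qquad u=\kappa(x,z), \tag{2}$$

with $a$ and $\kappa$ continuous. We ask whether this remedy is complete. If some continuous causal law keeps (1) safe, does a controller (2) do so, and how large must $z$ be?

Several results suggest that little memory is needed. Under the standard assumptions of differential games, none is needed if discontinuous feedback is allowed [7]. Linear $\ell^1$-optimal state-feedback controllers can have arbitrarily high order [8], but static nonlinear laws match their performance [9]. If $F$ is single valued and locally Lipschitz, a safe input for a given initial state can be replayed from a clock. We show that continuity and set-valued dynamics together change the answer.

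**Contributions.**

1. In Theorem 1, for integrators with unbounded inputs that react to a moving target and a scalar command, we characterize the workspaces in which finite order is as powerful as access to the whole past. Every planar polygonal workspace has this property. A room with one floating obstacle does not.
2. In Theorem 2, for a fixed plant with bounded inputs, we construct specifications whose least controller order equals the space used by a given Turing machine, up to an additive constant.
3. In Corollaries 1 and 2, we deduce that this order can be infinite, that its finiteness is undecidable, and that fading memory can also be insufficient.

The lower bounds apply to every method that produces a continuous, forward complete controller (2), including the CBF designs of [1] applied to a dynamic extension. To our knowledge, no unbounded lower bound on the order of continuous nonlinear safe controllers was known for a fully measured plant of fixed dimension.

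Several ingredients come from earlier work. Obstructions to continuous pointing and motion planning appear in [10]–[12], and path lifting by a controller appears in [13]. Our first lower bound adapts the classical fact that the fiber of a null-homotopic fibration dominates the loop space of its base, and it uses an argument of Serre [14]. The encoding of computations by dominoes is due to Wang [15]. The approximation of fading memory by filters is due to Boyd and Chua [16].

Section II contains preliminaries and Section III defines the safety notions. The main results are in Sections IV and V. Standard results that we use are stated in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$. The unit sphere of dimension $j$ is $\mathbb S^j$, and $\mathbb T^r=(\mathbb S^1)^r$. Singular homology is denoted by $H_j$, and the space of based loops in $P$ by $\Omega P$. Manifolds are smooth, second countable, and without boundary.

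## II. Preliminaries

### A. Basic Definitions

**Definition 1.** (Admissible Set) A compact connected set $Q\subset\mathbb R^d$ is *admissible* if, for some $\delta>0$, there is a Lipschitz retraction $\varrho:U\to Q$, where $U=\{w:\operatorname{dist}(w,Q)<\delta\}$.

Compact connected polyhedra and smooth domains are admissible. Let $\widetilde Q$ be the universal cover of $Q$. Pulling it back by $\varrho$ gives a covering $\pi:\widetilde U\to U$. Thus $\widetilde U$ is a $d$-manifold that retracts onto $\widetilde Q=\pi^{-1}(Q)$. We use $\pi$ to identify its tangent spaces with $\mathbb R^d$.

**Definition 2.** (Aspherical Set) An admissible set is *aspherical* if its universal cover is contractible.

### B. Differential Inclusions

We consider the instance of (1) with state $x=(w,y)$ given by

$$\Sigma:\qquad \dot w\in\mathbb B,\quad \dot y\in u+\mathbb B,\qquad (w,y)\in Q\times\mathbb R^m,\quad u\in C_u. \tag{3}$$

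Solutions are locally absolutely continuous and remain in $Q\times\mathbb R^m$. We call $w$ the *environment*. A solution is *nominal* if $\dot y=u$ almost everywhere.

**Assumption 1.** The set $Q$ is admissible, $m\ge1$, and $C_u$ is $\mathbb R^m$ or a closed ball. The initial set is a point $x_o=(w_o,y_o)$, and the unsafe set $X_u$ is closed.

This assumption holds throughout. With $\mathcal U(x)=C_u$, system (3) satisfies Assumptions 1–4 of [1]. We fix a lift $\widetilde w_o\in\widetilde Q$ of $w_o$.

**Definition 3.** (History) A *history* is a 1-Lipschitz path $\omega:[0,T]\to Q$ with $\omega(0)=w_o$ and $T\geq0$. Paths converge if their durations converge and their extensions by the final value converge uniformly.

The next lemma allows us to disregard the speed limit in homotopy arguments. In its statement, paths are compared after rescaling time, and homotopies fix the endpoints.

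**Lemma 1.** *Let $A$ be a locally compact separable metric space.*

1. *Every continuous family $(\gamma_a)_{a\in A}$ of paths in $Q$ starting at $w_o$ is homotopic to a continuous family of histories, of duration zero wherever $\gamma_a$ is constant.*
2. *If $A$ is compact, two families of histories that are homotopic through continuous paths are homotopic through histories.*

*Proof.* Parametrize $\gamma_a$ by $[0,1]$ and extend it by its final value. Let $\widehat\gamma_a$ be its piecewise linear interpolant with nodes at the multiples of $\epsilon(a)$. Choose $\epsilon:A\to(0,1]$ continuous and so small that $|\widehat\gamma_a-\gamma_a|<\delta$. On $[0,2]$, the path $\varrho\circ\widehat\gamma_a$ has the endpoints of $\gamma_a$ and Lipschitz constant at most

$$L(a)=\operatorname{Lip}(\varrho)\operatorname{diam}(\gamma_a)/\epsilon(a).$$

Traversing it in time $2L(a)$ gives a history. The straight-line homotopy from $\gamma_a$ to $\widehat\gamma_a$, composed with $\varrho$, proves item 1.

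For item 2, apply this construction to the given homotopy, with $\epsilon$ constant. At its two ends, the retracted straight-line homotopies consist of uniformly Lipschitz paths. They become homotopies of histories after slowing down, and slowing down is itself a homotopy through histories. ∎

## III. Controlled Safety Notions with Memory

### A. Safety Notions

**Definition 4.** (Controller) A *controller of order $k$* is a system (2) on a $k$-manifold $Z$, with initial state $z_o$, where $a(x,z)\in T_zZ$ and $\kappa(x,z)\in C_u$ are continuous. It is *safe* if no closed-loop solution from $(x_o,z_o)$ meets $X_u\times Z$ or has a finite escape time. It is *nominally safe* if this holds for the nominal solutions.

Uniqueness of solutions and boundedness of $z$ are not required. Static laws have order zero, and dependence on time adds one to the order. By Whitney's embedding theorem, a smooth controller of order $k$ can be realized in $\mathbb R^{2k+1}$.

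**Definition 5.** (Strategy) A *strategy* is a law $u(t)=\alpha(w|_{[0,t]},y|_{[0,t]})\in C_u$, with $\alpha$ continuous, that is well posed in the following sense. Each history and each measurable disturbance in the equation for $y$ determine a unique solution for the whole duration of the history, and the nominal solution depends continuously on the history. The strategy is *safe* if no solution from $x_o$ meets $X_u$.

### B. Regularization and Lifting

The first lemma removes nonuniqueness from the lower bounds.

**Lemma 2.** *Consider a nominally safe controller, and let $E=\mathbb R^m\times Z$. For each $T>0$, there is a smooth vector field $\Xi(w,\zeta)$ on $E$, compactly supported in $\zeta=(y,z)$, with the following property. For every history $\omega$ of duration at most $T$, the solution to*

$$\dot\zeta=\Xi(\omega(t),\zeta),\qquad \zeta(0)=(y_o,z_o) \tag{4}$$

*satisfies $(\omega(t),y(t))\notin X_u$ for all $t$.*

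*Proof.* Choose smooth compactly supported fields $\Xi_l$ converging locally uniformly to $(\kappa,a)$. Suppose that each $\Xi_l$ fails for some history $\omega_l$. Extend these histories by their final values. By the Arzelà–Ascoli theorem, a subsequence converges to a 1-Lipschitz path $\omega$ in $Q$.

By nominal safety, every maximal nominal solution for $\omega$ exists on $[0,T]$. Lemma A.1 gives a further subsequence along which the solutions for $(\Xi_l,\omega_l)$ converge uniformly on $[0,T]$ to one of them. Since $X_u$ is closed, this limit meets $X_u\times Z$, a contradiction. ∎

The second lemma shows that $d$ controller states can record the homotopy class of the history.

**Lemma 3.** *For $\lambda>2/\delta$, consider the filter on $\widetilde U$*

$$\dot z=\lambda\,(w-\pi(z)),\qquad z(0)=\widetilde w_o. \tag{5}$$

*Along every history, its solution exists and satisfies $|w-\pi(z)|\le1/\lambda$ and $|\dot z|\le1$. The lift $\widetilde w(t)\in\widetilde Q$ of the history is a smooth function of $(w(t),z(t))$.*

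*Proof.* The error $|w-\pi(z)|$ starts at zero and decreases whenever it exceeds $1/\lambda$. Thus $\pi(z)$ stays in a compact subset of $U$, and path lifting gives existence. The segment from $\pi(z)$ to $w$ lies in $U$. The endpoint of its lift from $z$ depends smoothly on $(w,z)$, projects to $w$, and is initially $\widetilde w_o$. It therefore equals $\widetilde w(t)$. ∎

This function is defined near the closed set where $w\in Q$ and $|w-\pi(z)|\le 1/\lambda$. Control laws that use it are extended by a smooth cutoff.

## IV. Necessary and Sufficient Conditions for Finite Order

In this section the environment is $w=(p,s)$, where $p$ is the position of a target and $s\in[0,1]$ is a command.

**Theorem 1.** *Let $P\subset\mathbb R^d$ be admissible. Consider (3) with $Q=P\times[0,1]$ and $C_u=\mathbb R^m$. The following are equivalent:*

1. *$P$ is aspherical.*
2. *For all $m$, $x_o$, and $X_u$, the existence of a safe strategy implies the existence of a smooth safe controller of order $d+1$.*
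3. *For all $m$, $x_o$, and $X_u$, the existence of a safe strategy implies the existence of a safe controller of finite order.*

*Proof.* Item 2 clearly implies item 3.

*Item 1 implies item 2.* Since $\widetilde Q$ is contractible, there is a continuous family of paths from $\widetilde w_o$ to the points $\widetilde w\in\widetilde Q$, constant for $\widetilde w=\widetilde w_o$. Project these paths to $Q$ and apply Lemma 1. Let $\sigma(\widetilde w)$ be the final value of $y$ in the nominal response of the strategy to the resulting history. Then $\sigma$ is continuous and

$$\sigma(\widetilde w_o)=y_o,\qquad (\pi(\widetilde w),\sigma(\widetilde w))\notin X_u .$$

Choose smooth functions $\rho:\widetilde U\to(0,\infty)$ and $\bar\sigma:\widetilde U\to\mathbb R^m$ such that, on $\widetilde Q$,

$$2\rho<\operatorname{dist}\big((\pi,\sigma),X_u\big),\qquad |\bar\sigma-\sigma|<\rho .$$

Use the filter (5), which has order $d+1$, with the input

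$$u=K(\widetilde w)\big(\bar\sigma(\widetilde w)-y\big),\qquad K=\frac{2+\|D\bar\sigma\|^2+|\nabla\rho|^2}{\rho},$$

where $\|\cdot\|$ is the Frobenius norm. The function $|y-\bar\sigma(\widetilde w)|-\rho(\widetilde w)$ is initially negative. Wherever it is nonnegative, its derivative is at most $-K\rho+1+\|D\bar\sigma\|+|\nabla\rho|<0$. Hence it never becomes positive. It follows that $|y-\sigma(\widetilde w)|<2\rho(\widetilde w)$ at all times, so the controller is safe.

*Item 3 implies item 1.* Suppose that $P$ is not aspherical, and let $\varrho$ and $\delta$ be as in Definition 1 for $P$. Fix $p_o\in P$. Take $m=d$, $w_o=(p_o,0)$, and $y_o=p_o$. Let $X_u$ consist of the points of $Q\times\mathbb R^d$ that violate one of the conditions

$$\operatorname{dist}(y,P)<\delta,\qquad s=0\Rightarrow|y-p_o|<\delta,\qquad s=1\Rightarrow|y-p|<\delta. \tag{6}$$

This set is closed.

We first give a safe strategy. Let

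$$\bar y(t)=p\big(t\,s(t)\big),\qquad u(t)=\frac{3+t}{\delta}\big(\bar y(t)-y(t)\big).$$

This law is continuous, causal, and well posed. Since $|\dot{\bar y}|\le1+t$, we have

$$\tfrac{d}{dt}|y-\bar y|\le 2+t-\tfrac{3+t}{\delta}|y-\bar y|,$$

so $|y-\bar y|<\delta$ at all times. Moreover, $\bar y$ lies in $P$, equals $p_o$ when $s=0$, and equals $p$ when $s=1$. Thus (6) holds.

Now suppose that a controller of order $k$ is nominally safe. By Lemma A.3, there are a field $\mathbb F$, an integer $j\ge d+k$, and a nonzero class in $H_j(\Omega P;\mathbb F)$. This class comes from a family of loops $(\omega_a)_{a\in A}$ with $A$ a compact polyhedron. By Lemma 1 applied to $P$, we may take these loops to be histories with $s=0$, of durations $T_a$. Apply Lemma 2 with $T=1+\max_aT_a$.

Let $f(a)\in E$ be the state of (4) at the end of $\omega_a$. Given a state $\zeta\in E$ and a point $p\in P$, run the differential equation in (4) from $\zeta$ while $p$ is frozen and $s$ increases from $0$ to $1$ at unit speed. If (6) holds during this motion, then $y$ travels from within $\delta$ of $p_o$ to within $\delta$ of $p$. Adding the two end segments and applying $\varrho$ gives a path $\Gamma(\zeta,p)$ in $P$ from $p_o$ to $p$.

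The map $\Gamma$ is continuous and has open domain. In particular, $g=\Gamma(\cdot,p_o)$ is defined on an open set $O\subset E$ containing $f(A)$, which gives maps

$$A\xrightarrow{\ f\ }O\xrightarrow{\ g\ }\Omega P. \tag{7}$$

For $\vartheta\in[0,1]$, let $\zeta_{a,\vartheta}$ be the state of (4) at time $\vartheta T_a$ along $\omega_a$. The path $\Gamma(\zeta_{a,\vartheta},\omega_a(\vartheta T_a))$ is defined by Lemma 2. Following it by the remainder of $\omega_a$ gives a loop that depends continuously on $(a,\vartheta)$.

- At $\vartheta=1$, it is $g(f(a))$ followed by a constant path.
- At $\vartheta=0$, it is a fixed loop, independent of $a$, followed by $\omega_a$.

Concatenation with a fixed loop is a homotopy equivalence of $\Omega P$. Hence $g\circ f$ is nonzero on $H_j(A;\mathbb F)$. But $H_j(O;\mathbb F)=0$ by Lemma A.2, a contradiction. ∎

**Example 1.** (Obstacle avoidance with a moving target) Let $P=[-3,3]^d\setminus(-1,1)^d$. Specification (6) asks a vehicle, with tolerance $\delta$, to avoid a box, to be at its dock when $s=0$, and to be at the target when $s=1$. The strategy above is safe for every $d\geq2$.

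For $d=2$, the set $P$ is aspherical, as is every connected planar polyhedron. A controller of order three is therefore safe. For $d=3$, the set $P$ is homotopy equivalent to $\mathbb S^2$, and no controller of finite order is safe.

In the latter case, the required order grows at least linearly with the duration of the task. The Pontryagin ring $H_*(\Omega\mathbb S^2)$ is polynomial on a generator of degree one [17, Secs. 3.C and 4.J]. Its $j$th power is carried by histories of duration at most $cj$, for a constant $c$. The proof above, including Lemma 2, then uses safety only up to time $cj+1$. Thus safety on $[0,T]$ requires

$$k\ge\lfloor (T-1)/c\rfloor-2 .$$

## V. The Order of Safe Controllers with Bounded Inputs

The strategy for (6) may use inputs that grow with time. We now obtain infinite order with bounded inputs, together with arbitrarily large finite orders.

Let $\mathsf M$ be a deterministic Turing machine with one two-way infinite tape, started at cell $0$ on a blank tape. Let $\operatorname{hd}(j)$ be the position of its head after $j$ steps, where a halted machine keeps its configuration. Let $\operatorname{sp}(\mathsf M)\in\{1,2,\dots,\infty\}$ be the number of cells visited.

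**Theorem 2.** *There are a compact connected polyhedron $Q\subset\mathbb R^5$, a closed ball $C_u\subset\mathbb R^5$, and a point $x_o\in Q\times\mathbb R^5$ with the following property. From any $\mathsf M$ one can compute a closed semialgebraic set $X_u$, with bounded complement in $Q\times\mathbb R^5$, such that for (3):*

1. *There is a safe strategy.*
2. *If $\operatorname{sp}(\mathsf M)<\infty$, there is a smooth safe controller of order $\operatorname{sp}(\mathsf M)+5$.*
3. *Every nominally safe controller, even one with unbounded inputs, has order at least $\operatorname{sp}(\mathsf M)-4$. In particular, none exists if $\operatorname{sp}(\mathsf M)=\infty$.*

The construction attaches a sphere to each tape cell. By moving on that sphere, the environment changes an angle that it can later ask the controller to display. Continuity forces the controller to retain all these angles at once.

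### A. Construction of the Unsafe Set

We use the following form of the encoding in [15]. Fix a finite set of labels, a seed label, and lists of allowed horizontal and vertical pairs. A labeling of a rectangle in $\mathbb Z^2$ containing the origin, or of all of $\mathbb Z^2$, is *valid* if it has the seed at the origin and all adjacent pairs are allowed.

**Lemma 4.** *From $\mathsf M$ one can compute such data and a subset of labels, called head labels, for which there is a valid labeling $\tau$ of $\mathbb Z^2$ satisfying:*

1. *$\tau(i,j)$ is a head label if and only if $j\ge0$ and $i=\operatorname{hd}(j)$.*
2. *For each $(i,j)$ with $j\ge0$, every valid labeling of a sufficiently large square centered at the origin agrees with $\tau$ at $(i,j)$.*

*Proof.* An ordinary cell contains a tape symbol and, if the head is present, a machine state. Add four special cells: $\mathsf O$ for the initial head cell, $\mathsf L$ and $\mathsf R$ for the initial blanks to its left and right, and $\bot$.

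A label is a triple of cells in which any left neighbor of $\mathsf L$ or $\mathsf O$ is $\mathsf L$, and any right neighbor of $\mathsf R$ or $\mathsf O$ is $\mathsf R$. The seed is $(\mathsf L,\mathsf O,\mathsf R)$. A head label is one whose middle cell contains the head.

A horizontal pair is allowed if the triples agree on their overlap. A vertical pair is allowed if the lower middle cell is $\bot$, or if the upper middle cell is the ordinary cell obtained from the lower triple by one step of $\mathsf M$. This step is defined arbitrarily on triples that occur in no configuration.

Writing the computation in the rows $j\ge0$, and $\bot$ below them, gives $\tau$. The seed determines row $0$ from the origin outward. Each label in a higher row is determined by three labels in the preceding row, which proves item 2. ∎

Identify the labels with distinct rational numbers in $[0,1]$, with the seed equal to $0$. Choose a rational $\eta\in(0,1/4)$ less than half their least separation. A real number *reads* a label if it is at distance less than $\eta$ from it.

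Let $S$ be the boundary of $[-2,2]^2$. Parametrize it proportionally to arc length by $q:\mathbb R/2\mathbb Z\to S$, with $q(0)=(2,0)$. Let $c_i=(q(i),-1)$ and define

$$P=(S\times\{0\})\cup\bigcup_{i=0,1}\{p\in\mathbb R^3:\|p-c_i\|_1=1\},\qquad Q=P\times S .$$

Thus $P$ is a loop with two octahedral spheres attached at their top vertices. Its universal cover $\widetilde P$ is a line with a sphere $P_i$ attached at each integer $i$.

On $\widetilde Q=\widetilde P\times\mathbb R$, let $\theta$ be the coordinate along that line, equal to $i$ on $P_i$. Let $\varphi$ be the coordinate of the second factor. Let $\widetilde w_{ij}$ be the point with $\varphi=j$ at the top vertex of $P_i$, and take $\widetilde w_o=\widetilde w_{00}$. Define a continuous nonvanishing map $N_i:\widetilde Q\to\mathbb R^3$ by

$$N_i=p-c_i\ \text{ on }P_i\times\mathbb R,\qquad N_i=e_3\ \text{ elsewhere}.$$

Write $y=(h_0,h_1,v)\in\mathbb R\times\mathbb R\times\mathbb R^3$, with the subscript of $h$ taken modulo two. Consider the following conditions, for all integers $i,j$.

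- **(S1)** If $|(\theta,\varphi)-(i,j)|\le1/2$, then $h_{i+j}$ reads a label, called the label at $(i,j)$.
- **(S2)** If $(\theta,\varphi)$ is the midpoint of two adjacent lattice points, their labels form an allowed pair.
- **(S3)** If $\varphi=j$, then $v\times N\ne0$. Here $N=N_i$ if the environment is on a sphere $P_i$ and the label at $(i,j)$ is a head label. Otherwise $N=e_3$.
- **(S4)** $|y|<3$.

These conditions are invariant under the deck translations, so they are conditions on $Q\times\mathbb R^5$. Let $X_u$ be the set where at least one fails. Each condition is imposed over a closed set of environments and, given (S1), is relatively open there. Hence $X_u$ is closed. It is semialgebraic, with a description computable from $\mathsf M$.

### B. Construction of the Safe Control Law

*Proof of items 1 and 2 of Theorem 2.* Compose $\theta$, $\varphi$, and $N_i$ with the lifted retraction, mollify at a fixed small scale, normalize the vectors, and shrink $U$. This gives smooth maps $\widehat\theta,\widehat\varphi:\widetilde U\to\mathbb R$ and $\nu_i:\widetilde U\to\mathbb S^2$ whose first derivatives are bounded uniformly in $i$. We choose the scale so that, on $\widetilde Q$,

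$$|(\widehat\theta,\widehat\varphi)-(\theta,\varphi)|<1/20,\qquad \angle(\nu_i,N_i)<\pi/8. \tag{8}$$

These maps do not depend on $\mathsf M$.

The memory consists of the state $z$ of (5) and, for each cell $i$ that $\mathsf M$ visits, a unit vector $\xi_i$ orthogonal to $\nu_i(z)$. Fix the initial vectors independently of $\mathsf M$, and let

$$\dot\xi_i=-\langle\xi_i,D\nu_i(z)\dot z\rangle\,\nu_i(z). \tag{9}$$

This equation preserves $\langle\xi_i,\nu_i(z)\rangle=0$ and $|\xi_i|=1$.

Let $\beta:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,0.6]$ and to zero on $[0.7,\infty)$. Define the reference $\bar y=(\bar h_0,\bar h_1,\bar v)$ by

$$\bar h_l=\sum_{i+j\equiv l\ (\mathrm{mod}\ 2)}\beta\big(|(\widehat\theta,\widehat\varphi)(z)-(i,j)|\big)\,\tau(i,j),\qquad 
\bar v=\sum_{j\in\mathbb Z}\beta\big(2|\widehat\varphi(z)-j|\big)\,\xi_{\operatorname{hd}(j)},$$

where $\xi_{\operatorname{hd}(j)}$ means $e_1$ for $j<0$. In each sum, at most one term is nonzero. Hence $|\bar y|\le\sqrt3$. Since $|\dot z|\le1$, we also have $|\dot{\bar y}|\le L$ for a constant $L$ independent of $\mathsf M$ and $\lambda$.

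Set $y_o=\bar y(0)=(0,0,\xi_0(0))$ and $C_u=(L+3)\mathbb B$. Let $\operatorname{sat}:\mathbb R^5\to C_u$ be smooth, Lipschitz, and equal to the identity on $(L+2)\mathbb B$. Apply

$$u=\operatorname{sat}\big(\lambda(\bar y-y)\big). \tag{10}$$

While the saturation is inactive, $\frac d{dt}|y-\bar y|\le L+1-\lambda|y-\bar y|$. Therefore $|y-\bar y|\le(L+1)/\lambda$ at all times, and the saturation never becomes active.

Choose $\lambda$ so large that $(L+1)/\lambda<\eta$. Increase it further so that, by (8) and Lemma 3,

$$|(\widehat\theta,\widehat\varphi)(z)-(\theta,\varphi)(\widetilde w)|<1/10,\qquad \angle\big(\nu_i(z),N_i(\widetilde w)\big)<\pi/4 .$$

Whenever (S1) applies at $(i,j)$, we have $\bar h_{i+j}=\tau(i,j)$, so $h_{i+j}$ reads $\tau(i,j)$. Thus (S1) and (S2) hold.

If $\varphi=j\ge0$, then $N=N_{\operatorname{hd}(j)}$ and $\bar v=\xi_{\operatorname{hd}(j)}$. The distance from $\bar v$ to the line $\mathbb RN$ exceeds $1/\sqrt2$, so (S3) holds. If $\varphi=j<0$, then $N=e_3$ and $\bar v=e_1$, so (S3) holds again. Finally, $|y|<\sqrt3+\eta<3$, which is (S4).

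The states $z$ and $\xi_i$ depend continuously on the history, and locally only finitely many of them enter $\bar y$. Thus (10) is a safe strategy for every $\mathsf M$. If $\operatorname{sp}(\mathsf M)$ is finite, then (5), (9), and (10) form a smooth safe controller on

$$Z=\{(z,(\xi_i)_i):z\in\widetilde U,\ |\xi_i|=1,\ \xi_i\perp\nu_i(z)\}.$$

This is a torus bundle over $\widetilde U$, and its dimension is $\operatorname{sp}(\mathsf M)+5$. ∎

### C. Lower Bound on the Order

*Proof of item 3 of Theorem 2.* Consider a nominally safe controller of order $k$. Fix a finite $r\le\operatorname{sp}(\mathsf M)$, and choose times $j_1,\dots,j_r\geq0$ at which the head visits distinct cells $i_1,\dots,i_r$. We show that $r<k+5$.

The argument uses finitely many compact families of histories, including homotopies supplied by Lemma 1. None depends on the controller. Choose $T$ larger than all their durations, and work with the system (4) given by Lemma 2.

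*Step 1: The labels are forced.* Take a square large enough for item 2 of Lemma 4 to hold at every $(i_a,j_b)$. For each lattice point $(i,j)$ in it, choose a history $\omega_{ij}$ whose lift ends at $\widetilde w_{ij}$, with $\omega_{00}$ of duration zero. Let $\tau'(i,j)$ be the label read at its end.

The intervals that read different labels are disjoint. Hence the final label is constant along a homotopy of histories with fixed endpoint. Also, since $\widetilde Q$ is simply connected, two histories whose lifts have the same endpoint are homotopic.

Let $(i',j')$ be adjacent to $(i,j)$, and continue $\omega_{ij}$ along the edge joining them. By (S1), the label at $(i,j)$ remains $\tau'(i,j)$ on the first half of the edge. The label at $(i',j')$ is constant on the second half, and it equals $\tau'(i',j')$ by homotopy invariance. Condition (S2) at the midpoint shows that this pair is allowed.

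Since $\tau'(0,0)$ is the seed, $\tau'$ is valid. By Lemma 4,

$$\tau'(i_a,j_b)\text{ is a head label}\iff a=b. \tag{11}$$

*Step 2: Writing and reading angles.* For each $i$, choose a continuous family of 1-Lipschitz loops on $P_i$, based at its top vertex and indexed by $\psi\in\mathbb S^1$, that sweeps out $P_i$ with degree one. Let $\ell_i(\psi)$ travel along the line in $\widetilde P$ from $0$ to $i$, traverse this loop, and return to $0$. The outward and return motions do not depend on $\psi$.

Define $f:\mathbb T^r\to E$ by letting $f(\psi_1,\dots,\psi_r)$ be the state of (4) after the concatenation

$$\ell_{i_1}(\psi_1)\cdots\ell_{i_r}(\psi_r),$$

performed with $\varphi=0$.

Next, start from an arbitrary state $\zeta\in E$ with the environment at $\widetilde w_o$. Increase $\varphi$ from $0$ to $j_b$ at a fixed admissible speed, keeping $p$ fixed. Let $g_b(\zeta)\in\mathbb S^1$ be the direction of the projection of the final $v$ onto $e_3^\perp$, provided that this projection is nonzero.

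At the endpoint of this motion $N=e_3$, whatever the label. By (S3), the map $g=(g_1,\dots,g_r)$ is defined and continuous on an open set $O\subset E$ containing $f(\mathbb T^r)$. We obtain

$$\mathbb T^r\xrightarrow{\ f\ }O\xrightarrow{\ g\ }\mathbb T^r. \tag{12}$$

*Step 3: The composition has nonzero degree.* We compute the winding number of $g_b\circ f$ as $\psi_a$ varies and the other angles are fixed.

Each of the other loops is null-homotopic, and $Q$ is a product. Hence the relevant family of histories is homotopic, with fixed endpoint, to the family that first increases $\varphi$ to $j_b$ and then performs $\ell_{i_a}(\psi_a)$ with $\varphi=j_b$. Condition (S3) holds at the endpoint throughout this homotopy, so the winding number is unchanged.

In the new family, (S3) applies during the whole loop. On the return motion $N=e_3$, so the final winding number equals the winding number at the end of the sweep of $P_{i_a}$. On arrival at that sphere, the state is independent of $\psi_a$. The label is then $\tau'(i_a,j_b)$, by homotopy invariance, and it remains so during the sweep.

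Thus the projection of $v$ onto $N^\perp$ is a nonvanishing section over the cylinder parametrizing the sweep, and it is constant on the initial boundary circle. Collapsing each boundary circle to a point turns the cylinder into a sphere that maps to $P_{i_a}$ with degree one. The winding number on the final circle is therefore, up to sign, the Euler number of $N^\perp$ over $P_{i_a}$. By (11), there are two cases.

- If $a=b$, then $N$ is radial. The bundle $N^\perp$ is isomorphic to $T\mathbb S^2$ and has Euler number two.
- If $a\ne b$, then $N=e_3$ and the Euler number is zero.

Consequently, $g\circ f$ acts on $H_1(\mathbb T^r;\mathbb Z)$ by a diagonal matrix with entries $\pm2$. Its degree is $\pm2^r$, so (12) implies $H_r(O;\mathbb Q)\ne0$. Lemma A.2 gives $r<k+5$. ∎

### D. Consequences

**Corollary 1.** *For the plant and the unsafe sets of Theorem 2, let $\mu(X_u)$ be the least order of a safe controller, with $\mu=\infty$ if there is none. A safe strategy exists in every case, and:*

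1. *For every $r\ge1$, there is an $X_u$ with $r-4\le\mu(X_u)\le r+5$.*
2. *There is an $X_u$ with $\mu(X_u)=\infty$.*
3. *It is undecidable whether $\mu(X_u)$ is finite.*
4. *No computable function of the description of $X_u$ bounds $\mu(X_u)$ whenever it is finite.*

*Proof.* For item 1, take a machine that moves right $r-1$ times and halts. For item 2, take one that moves right forever.

Any machine can be modified to count its steps on the tape. The modified machine uses finite space exactly when the original one halts, which proves item 3.

A bound as in item 4 would give a computable bound on $\operatorname{sp}(\mathsf M)$ whenever the latter is finite. We could then decide finiteness by running $\mathsf M$ until it exceeds that bound or repeats a configuration. This contradicts the preceding reduction. ∎

Let $x_t(\vartheta)=x(\max\{t-\vartheta,0\})$ for $\vartheta\ge0$. A strategy has *fading memory* if $u(t)=\alpha(x_t)$, where $\alpha:C([0,\infty),\mathbb R^{10})\to C_u$ is continuous for uniform convergence on compact sets. This includes continuous time-invariant laws with bounded delay.

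**Corollary 2.** *In Theorem 2, if $\operatorname{sp}(\mathsf M)=\infty$, then no safe strategy has fading memory.*

*Proof.* Suppose that $\alpha$ defines one. Let $\mathcal K$ be the compact set of $(L+5)$-Lipschitz maps from $[0,\infty)$ to $Q\times3\mathbb B$. The continuous functionals

$$z_l=l\int_0^\infty e^{-l\vartheta}x_t(\vartheta)\,d\vartheta,\qquad l=1,2,\dots,$$

separate the points of $\mathcal K$, by the Weierstrass theorem in the variable $e^{-\vartheta}$. They are generated by the filters $\dot z_l=l(x-z_l)$ with $z_l(0)=x_o$.

As in [16], the Stone–Weierstrass theorem gives a continuous function $\kappa$ of finitely many $z_l$ with $|\kappa-\alpha|\le1$ on $\mathcal K$. Projection onto $C_u$ preserves this bound. While $|y|\le3$, a nominal solution under $\kappa$ is a solution to (3) under $\alpha$, with disturbance $\kappa-\alpha$. It therefore cannot meet $X_u$, which contains all states with $|y|=3$. Thus $\kappa$ and the filters form a nominally safe controller of finite order, contradicting Theorem 2. ∎

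**Remark 1.** Theorem 2 does not depend on thin unsafe sets or on the state constraint. The verification in Section V-B uses only that $w$ is close to $\pi(z)$ and $y$ is close to $\bar y$. For large $\lambda$, solutions therefore keep a positive distance from $X_u$, and the same bounds hold for a small closed neighborhood of $X_u$.

One may also take $C_x=\mathbb R^{10}$ and $\dot w\in\chi(w)\mathbb B$, where $\chi$ is a smooth cutoff equal to one on $Q$ and supported close to $Q$. The same control laws remain safe, and all histories used in the lower bound remain available.

## VI. Conclusion

For differential inclusions, finite-dimensional dynamic extension does not recover every safety specification that a continuous causal law can enforce. For the integrators of Theorem 1, with unbounded inputs, it does so exactly when the workspace is aspherical. With bounded inputs, one plant in dimension ten already exhibits arbitrarily large and infinite controller orders, and their finiteness is undecidable. We have not determined the least plant dimension in which these phenomena occur, or the exact additive constant in Theorem 2.

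## Appendix

**Lemma A.1.** (Convergence of solutions [18, Ch. II, Theorem 3.2]) *Let continuous time-dependent vector fields on $\mathbb R^N$ converge locally uniformly, and choose a maximal solution to each from a common initial condition. Then a subsequence converges to a maximal solution to the limit equation, uniformly on compact subintervals of its domain.*

The same holds on a manifold, by embedding it as a closed submanifold and extending the fields with a tubular neighborhood and a cutoff.

**Lemma A.2.** ([17, Proposition 3.29]) *If an $N$-manifold has no compact component, then its homology with coefficients in any field vanishes in degrees $j\ge N$. In particular, this holds with $N=m+k$ for every open subset of $\mathbb R^m\times Z$, where $m\ge1$ and $\dim Z=k$.*

**Lemma A.3.** (After Serre [14]) *If an admissible set $P$ is not aspherical, there is a field $\mathbb F$ such that $H_j(\Omega P;\mathbb F)\neq0$ for infinitely many $j$.*

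*Proof.* The cover $\widetilde P$ is simply connected, is not contractible, and is a retract of a manifold. By the Hurewicz and Whitehead theorems, its reduced integral homology is nonzero. By the universal coefficient theorem, its reduced homology over some prime field $\mathbb F$ is nonzero. Let $a\ge2$ be the largest degree in which this holds.

The identity component of $\Omega P$ is $\Omega\widetilde P$. Suppose that its homology over $\mathbb F$ has a largest nonzero degree $b$. In the Serre spectral sequence of the path fibration of $\widetilde P$, the term

$$E^2_{a,b}=H_a(\widetilde P;\mathbb F)\otimes H_b(\Omega\widetilde P;\mathbb F)$$

is nonzero, and all differentials entering or leaving it vanish. This contradicts the contractibility of the path space. ∎
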